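\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\range}[1]{\llbracket #1\rrbracket}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{The Right Kind of Coherence: Optimum Subsampling of Orthonormal Bases\\ and the Capacity of the Hadamard-Fourier System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many coefficients in a given orthonormal basis must be measured to recover a structured signal stably. Variable density sampling is usually called optimal because it minimizes a sufficient condition, the local coherence bound. We prove a converse for every sensing basis and every scale-invariant signal model. If any non-adaptive strategy and any decoder succeed with $M$ measurements, then the model has a dictionary whose local coherence bound is $M$, up to logarithmic factors and a polynomial change of accuracy. In this sense, independent sampling followed by an $\ell_1$ program is always optimum. The best dictionary need not be the sparsity basis. For Hadamard measurements of signals of length $N$ that are $N^{o(1)}$-sparse in the Fourier or cosine basis, the usual bound is at least of order $N^{0.678}$. We show that the true sample complexity is $N^{\gamma+o(1)}$, where $\gamma\le 0.585$ is the Shannon capacity of an explicit channel. For $K$ equal tones with random frequencies and signs it is $(K+N^{\log_2(e/2)})N^{o(1)}$.
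\end{abstract}
\noindent{\em Keywords: compressive sensing, variable density sampling, local coherence, Hadamard transform, channel capacity.}

\section{Introduction}
In many applications of Compressed Sensing (CS) the hardware fixes an orthonormal sensing basis $\bs\Phi\in\bb C^{N\times N}$, such as the Fourier basis in magnetic resonance imaging or the Hadamard basis in single pixel imaging. A signal $\bs x\in\bb C^N$ is then observed through
\begin{equation}\label{eq:model}
\bs P_\Omega\bs\Phi^*\bs x,\qquad \Omega\subset\range N,\quad |\Omega|\le M,
\end{equation}
and the designer chooses only the set $\Omega$ and the decoder.

For signals that are $K$-sparse in a basis $\bs\Psi$, the standard choice is Variable Density Sampling (VDS) \cite{puy,kw}. Each row of $\bs\Phi^*\bs\Psi$ is drawn with probability proportional to the square of its largest entry, called its local coherence. Moshtaghpour, Bioucas-Dias and Jacques \cite{mbj} computed these numbers exactly for Hadamard-Haar systems. Their goal was an \emph{optimum} strategy, that is, one with the fewest measurements for a given reconstruction quality. They also asked what happens for other pairs of bases with a Kronecker factorization, such as the Fourier and cosine bases.

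An exact value of the local coherence does not settle optimality. It only evaluates one sufficient condition, and a different density, a dependent choice of rows or a different decoder might do much better. In this paper we compare all of these at once. We find that local coherence does characterize the sample complexity, provided it is computed for the best \emph{dictionary}. We then determine the sampling exponents of the Hadamard-Fourier and Hadamard-cosine systems, where the sparsity basis is polynomially worse than the best dictionary.

\subsection{Related Works}
\paragraph{Sampling densities (sufficient conditions):}
Coherence-based sampling goes back to Cand\`es and Romberg \cite{cr}. Its variable density versions are due to Puy \emph{et al.} \cite{puy} and to Krahmer and Ward \cite{kw}. Adcock \emph{et al.} \cite{ahpr} and Ruetz \cite{ruetz} adapt the density to structured or random supports. For general nonlinear models, Eigel \emph{et al.} \cite{est} and Adcock \emph{et al.} \cite{acd} bound the sample complexity by a Christoffel-type quantity times an entropy. Plan \emph{et al.} \cite{psy} refine such bounds for unions of subspaces.

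\paragraph{Lower bounds:}
Coherence bounds are known to be nearly attained on particular examples \cite{cp}. To our knowledge, no converse has been published that applies to each basis and each model, against all sampling strategies and decoders (see Table~\ref{tab:rel}). The closest result in learning theory is that of Hu, Peale and Reingold \cite{hpr}. They use metric entropy to characterize the cost of estimating correlations with a class of \emph{bounded} functions from independent samples of a \emph{given} law. Here nothing is bounded and the law is to be chosen.

\paragraph{Borrowed tools:}
Our complexity measure is modeled on Talagrand's convex hull form of the majorizing measure theorem \cite{tal}. We use medians of means \cite{ams}, fresh samples at each iteration \cite{gross}, matching pursuit \cite{mz}, and the counting of quantized measurements \cite{dipw}. Step~2 in Sec.~\ref{sec:pf2} is a perceptron proof of an entropy duality of the type found in \cite{hpr}. The proof of Thm.~\ref{thm:cap} adapts the information density arguments of channel coding and resolvability \cite{gal,hv}.

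\begin{table}[t]\centering\footnotesize
\begin{tabular}{|l|l|l|c|}\hline
 & \textbf{Sensing basis} & \textbf{Signal model} & \textbf{Converse for all strategies}\\\hline
Krahmer and Ward \cite{kw} & any & sparse & \\\hline
Adcock \emph{et al.} \cite{ahpr} & any & sparse in levels & \\\hline
Moshtaghpour \emph{et al.} \cite{mbj} & Hadamard & Haar-sparse & \\\hline
Adcock \emph{et al.} \cite{acd} & any & general & \\\hline
This work: Thms.~\ref{thm:suf} and \ref{thm:nec} & any & any scale-invariant & \checkmark\\\hline
This work: Thms.~\ref{thm:cap} and \ref{thm:typ} & Hadamard & Fourier- or cosine-sparse & \checkmark\\\hline
\end{tabular}
\caption{Recovery guarantees for subsampled orthonormal bases.}\label{tab:rel}
\end{table}

\subsection{Our Contributions}
\begin{itemize}
\item We give a condition for stable recovery that is sufficient (Thm.~\ref{thm:suf}) and necessary (Thm.~\ref{thm:nec}), up to losses that do not depend on $N$. The necessity is our main result.
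\item We deduce that any non-adaptive scheme can be replaced by independent draws from its own density and an $\ell_1$ program (Cor.~\ref{cor:univ}).
\item We show that the worst-case sampling exponent of the Hadamard-Fourier and Hadamard-cosine systems is a Shannon capacity (Thm.~\ref{thm:cap}). It is strictly below the local coherence exponent (Prop.~\ref{prop:hf}). For random tones we find the exponent in closed form, at every sparsity and with a polynomial-time decoder (Thm.~\ref{thm:typ}).
\end{itemize}

\subsection{Paper Organization}
Sec.~\ref{sec:cs} defines the schemes that we compare. Sec.~\ref{sec:gen} states the general results and Sec.~\ref{sec:hf} those on Hadamard sampling. Proofs are gathered in Sec.~\ref{sec:proofs}, and Sec.~\ref{sec:disc} discusses what remains open.

\subsection{Notations}
Bold symbols are vectors and matrices. We write $\range N=\{1,\dots,N\}$, $\ip{\bs u}{\bs v}=\bs u^*\bs v$, $\|\cdot\|=\|\cdot\|_2$ and $(a)_+=\max(a,0)$. The operator $\bs P_\Omega$ restricts a vector to $\Omega$. For $\bs q\in\bb R_+^N$ we put $q(\cl S)=\sum_{i\in\cl S}q_i$. The logarithm $\log$, the binary entropy $H$ and the Kullback-Leibler divergence $\KL$ are in base 2. The relation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$. In a hypothesis, $M\gtrsim b$ means $M\ge cb$ for a large enough absolute constant.

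\section{Sampling Schemes for Orthonormal Bases}\label{sec:cs}
\paragraph{Models and schemes:}
A \emph{model} is a closed set $\Sigma\subset\bb C^N$ that contains a nonzero vector and is invariant under multiplication by complex scalars. Examples are the set $\Sigma_K$ of signals that are $K$-sparse in an orthonormal basis $\bs\Psi$, signals sparse in levels, gradient-sparse images and low-rank matrices.

An \emph{$M$-sample scheme} has a random seed, independent of the signal. The seed determines a set $\Omega$ with $|\Omega|\le M$. An arbitrary measurable decoder maps the seed and the data \eqref{eq:model} to an estimate $\hat{\bs x}$. The \emph{density} of the scheme is $q_i\coloneqq\bb P(i\in\Omega)$, so that $\sum_iq_i\le M$. Deterministic, multilevel and block strategies are all included.

\paragraph{Recovery guarantee:}
For $C\ge1$ and $\epsilon\ge0$, a scheme is \emph{$(C,\epsilon)$-stable} on $\Sigma$ if, for every $\bs x\in\bb C^N$, with probability at least $2/3$,
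\begin{equation}\label{eq:stable}
\|\bs x-\hat{\bs x}\|\le C\dist(\bs x,\Sigma)+\epsilon\|\bs x\|.
\end{equation}
This is a non-uniform guarantee. For $\epsilon=0$ it is the $\ell_2$ instance optimality in probability of \cite{cdd}. It also covers a noise vector $\bs n$ added to $\bs\Phi^*\bs x$ before subsampling, since this replaces $\bs x$ by $\bs x+\bs\Phi\bs n$. The least $M$ for which a $(C,\epsilon)$-stable scheme exists is denoted by $M^\star(\Sigma;C,\epsilon)$.

\paragraph{Local coherence:}
For $\bs U=\bs\Phi^*\bs\Psi$, put $\mu_i^{\rm loc}=\max_j|U_{i,j}|$. The VDS strategy of \cite{kw} draws rows independently with probabilities $(\mu^{\rm loc}_i)^2/\|\bs\mu^{\rm loc}\|^2$. Its sample-complexity bound on $\Sigma_K$ is $K\|\bs\mu^{\rm loc}\|^2$, up to logarithmic factors.

\section{The optimum sampling problem}\label{sec:gen}
\subsection{Dictionaries and Their Coherence}
A \emph{dictionary} is a finite ordered list $\bs D=[\bs d_1,\bs d_2,\dots]$ of atoms in $\bb C^N$, which need not be normalized. It \emph{$\eta$-spans} $\Sigma$ if for every unit vector $\bs t\in\Sigma$ there is a $\bs c$ with $\|\bs c\|_1\le1$ and $\|\bs t-\bs D\bs c\|\le\eta$. We define
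\begin{equation}\label{eq:gamma}
\kappa_i(\bs D)\coloneqq\max_n\sqrt{\log(2n)}\,|(\bs\Phi^*\bs d_n)_i|,\qquad
\Gamma_\eta(\Sigma)\coloneqq\inf\{\|\bs\kappa(\bs D)\|^2:\ \bs D\ \eta\text{-spans }\Sigma\}.
\end{equation}
Thus $\kappa_i(\bs D)$ is a local coherence in which each atom is charged for the number of bits needed to name it.

Two choices give back known bounds. The dictionary $\sqrt K\bs\Psi$ gives $\Gamma_0(\Sigma_K)\le K\|\bs\mu^{\rm loc}\|^2\log(2N)$. An $\eta$-net of the unit vectors of $\Sigma$ gives a Christoffel sum times a metric entropy, as in \cite{est,acd}.

\subsection{Main Results}
Given an estimate $\bs b$ of $\bs D^*\bs x$ and a parameter $\lambda>0$, our decoder is the convex program
\begin{equation}\label{eq:lasso}
\hat{\bs x}=\bs D\hat{\bs c},\qquad \hat{\bs c}\in\argmin_{\bs c}\ \|\bs D\bs c\|^2-2\re\ip{\bs c}{\bs b}+\lambda\|\bs c\|_1^2 .
\end{equation}
The vector $\bs b$ is obtained from the samples by medians of means (Lemma~\ref{lem:mom}).

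\begin{thm}[Local coherence in some dictionary is sufficient]\label{thm:suf}
Let $0<\eta<1$ and $\kappa_i\ge\kappa_i(\bs D)$ for all $i$. Draw $M$ indices independently with probabilities $p(i)=\kappa_i^2/\|\bs\kappa\|^2$.

(i) If $\bs D$ $\eta$-spans $\Sigma$ and $M\gtrsim\eta^{-4}\|\bs\kappa\|^2$, then \eqref{eq:lasso} with $\lambda=\eta^2$ is $(1,3\eta)$-stable on $\Sigma$.

(ii) If $\bs D$ $\eta$-spans $\Sigma-\Sigma$ and $M\gtrsim(1-\eta)^{-2}\|\bs\kappa\|^2R\log(2R)$ for an integer $R\ge1$, then some decoder is $(10/(1-\eta),2^{-R})$-stable on $\Sigma$.
\end{thm}
\begin{proof}See Sec.~\ref{sec:pf1}.\end{proof}

The next theorem extracts a dictionary from any successful scheme. Its coherence is controlled row by row by the density of that scheme.

\begin{thm}[Local coherence in some dictionary is necessary]\label{thm:nec}
Suppose that an $M$-sample scheme with density $\bs q$ is $(C,\epsilon)$-stable on a model $\Sigma$. Let $J\ge1$ be an integer.

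(i) If $C=1$, $0<\epsilon\le1/3$ and $J\le L\coloneqq\log(M/\epsilon)$, then some dictionary $\bs D$ $\eta$-spans $\Sigma$ with
\[
\eta=66\sqrt{J\epsilon},\qquad \kappa_i(\bs D)^2\lesssim \epsilon^{-2}J^2L\,(M/\epsilon)^{1/J}\,q_i\quad\text{for all }i.
\]
In particular, $J=\lfloor L\rfloor$ gives $\kappa_i(\bs D)^2\lesssim\epsilon^{-2}L^3q_i$.

(ii) If $C\ge1$, $A\coloneqq20C$ and $\epsilon\le A^{-J-1}$, then some dictionary $\bs D$ $\eta$-spans $\Sigma$ with
\[
\eta=1-\tfrac18A^{-2J},\qquad \kappa_i(\bs D)^2\lesssim C^4M^{1/J}\log(MA^J)\,q_i\quad\text{for all }i.
\]
\end{thm}
\begin{proof}See Secs.~\ref{sec:pf2} and \ref{sec:pf2b}.\end{proof}

Put $L=\log(M^\star(\Sigma;1,\epsilon)/\epsilon)$ and $\eta=66\sqrt{\epsilon L}$. When $\eta\le1/3$, the two theorems give
\[
\eta^4\,M^\star(\Sigma;1,3\eta)\ \lesssim\ \Gamma_\eta(\Sigma)\ \lesssim\ \epsilon^{-2}L^3\,M^\star(\Sigma;1,\epsilon).
\]
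Applying Thm.~\ref{thm:suf} with $\kappa_i^2$ proportional to $q_i$ also gives the following.

\begin{cor}[Only the density matters]\label{cor:univ}
Consider any $M$-sample scheme with density $\bs q$.

(i) Suppose that it is $(1,\epsilon)$-stable on $\Sigma$ with $0<\epsilon\le1/3$, and let $L=\log(M/\epsilon)$. Then $O(\epsilon^{-4}LM)$ independent draws from $\bs q/\|\bs q\|_1$, decoded by \eqref{eq:lasso} in a suitable dictionary, are $(1,198\sqrt{\epsilon L})$-stable on $\Sigma$.

(ii) Suppose that it is $(C,0)$-stable on the closure of $\Sigma-\Sigma$. Then for all integers $J,R\ge1$, a suitable decoder makes $O_{C,J}(M^{1+1/J}\log(2M)\,R\log(2R))$ independent draws from $\bs q/\|\bs q\|_1$ into a $(80(20C)^{2J},2^{-R})$-stable scheme on $\Sigma$.
\end{cor}

\begin{remark}[Sparse signals]\label{rem:sparse}
Let $\Lambda_\eta$ be the value of the convex program
\[
\min_{\bs\kappa\ge0}\|\bs\kappa\|^2\quad\text{s.t.}\quad \textstyle\sum_i(|U_{i,j}|-\kappa_i)_+^2\le\eta^2\ \text{ for all }j,
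\]
so that $\Lambda_0=\|\bs\mu^{\rm loc}\|^2$. Then
\begin{equation}\label{eq:lambda}
\Lambda_\eta\le\Gamma_\eta(\Sigma_K)\le K\log(2N)\,\Lambda_{\eta/\sqrt K}.
\end{equation}
The first inequality holds because $|(\bs\Phi^*\bs D\bs c)_i|\le\kappa_i(\bs D)$ when $\|\bs c\|_1\le1$. For the second, clip row $i$ of $\bs U$ to modulus $\kappa_i$, call the result $\bs V$, and take $\bs D=\sqrt K\bs\Phi\bs V$. A $K$-sparse unit vector has $\ell_1$-norm at most $\sqrt K$, so the clipping moves it by at most $\eta$.

For the 1-D Hadamard-Haar system, $\bs U$ is block-diagonal with $1+\log N$ Hadamard blocks \cite[Prop.~1]{mbj}. The part of $\bs\kappa$ on each block must have norm at least $1-\eta$, so $(1-\eta)\bs\mu^{\rm loc}$ is a minimizer. Clipping therefore leaves the density of \cite{mbj} unchanged.
\end{remark}

\section{The compressive sensing Hadamard-Fourier problem}\label{sec:hf}
We now turn to a pair of bases for which clipping changes the exponent of $N$.

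\subsection{Hadamard, Fourier and Cosine Bases}
Let $N=2^r$, and write $m=\sum_{j=0}^{r-1}m_j2^j$ in binary for $0\le m<N$. The Hadamard vectors are indexed by $u\in\{0,1\}^r$ and have entries $N^{-1/2}(-1)^{\sum_ju_jm_j}$. Their ordering plays no role. Throughout this section $\bs\Phi$ is the Hadamard basis and $\bs\Psi=[\bs\psi_f]_{0\le f<N}$ is either of
\begin{align*}
&\text{Fourier:}&\psi_f(m)&=N^{-1/2}e^{2\pi\im\theta_fm},&\theta_f&=f/N,\\
&\text{cosine (DCT-II):}&\psi_f(m)&=\nu_fN^{-1/2}\cos(2\pi\theta_f(m+\tfrac12)),&\theta_f&=f/(2N),
\end{align*}
where $\nu_0=1$ and $\nu_f=\sqrt2$ otherwise.

\paragraph{The associated channel:}
For $\theta\in\bb R/\bb Z$, let $W_\ell(\cdot|\theta)$ be the law of independent bits $u_0,\dots,u_{\ell-1}$ with $\bb P(u_j=1)=\sin^2(\pi2^j\theta)$. The Shannon capacity of this channel is
\[
\gamma_\ell\coloneqq\min_Q\max_\theta\KL(W_\ell(\cdot|\theta)\,\|\,Q).
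\]
By the redundancy-capacity theorem \cite{gal,kem}, $\gamma_\ell$ is also the largest mutual information between $\theta$ and $u$, and a finitely supported law of $\theta$ attains it. We put
\[
\gamma\coloneqq\lim_{\ell\to\infty}\gamma_\ell/\ell,\qquad \gamma_*\coloneqq\log(e/2)=0.4426\ldots
\]

\subsection{Main Results}
\begin{prop}[Structure and local coherence]\label{prop:hf}
(i) For the Fourier basis, $|U_{u,f}|^2=W_r(u|\theta_f)$. For the cosine basis, $|U_{u,f}|^2=\nu_f^2W_r(u|\theta_f)$ if $f\equiv\sum_ju_j\pmod2$, and $U_{u,f}=0$ otherwise.

(ii) In both cases, $\|\bs\mu^{\rm loc}\|^2\ge\frac12(8/5)^r\ge\frac12N^{0.678}$.

(iii) The limit $\gamma$ exists, and $\gamma_*\le\gamma\le\log(3/2)<0.585$.
\end{prop}
\begin{proof}See Sec.~\ref{sec:pfhf}.\end{proof}

\begin{thm}[The sampling exponent is the capacity]\label{thm:cap}
Fix $C\ge1$ and $0<\epsilon<1$. If $1\le K\le N^{o(1)}$, then
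\[
M^\star(\Sigma_K;C,\epsilon)=N^{\gamma+o(1)}\qquad(N\to\infty).
\]
The upper bound is attained by independent sampling and \eqref{eq:lasso} with $N$ atoms. The lower bound holds even if each row may be chosen after seeing the previous measurements.
\end{thm}
\begin{proof}See Sec.~\ref{sec:pfcap}.\end{proof}

The usual VDS density, and not just its analysis, is therefore polynomially suboptimal. Indeed, the constant signal is seen by a single row, and each draw selects that row with probability $\|\bs\mu^{\rm loc}\|^{-2}$. By Lemma~\ref{lem:inv} below, this density needs $M\ge\frac16N^{0.678}$ with any decoder.

The bound $K\|\bs\mu^{\rm loc}\|^2$ promises no compression once $K\ge2N^{0.322}$. Our last result shows that, for typical signals, the costs of sparsity and coherence add rather than multiply. Let $K\le N$ and
\[
\bs x^\circ=\textstyle\sum_{s=1}^Ka_s\xi_s\bs\psi_{f_s},\qquad a_s\ge0,\quad\sum_sa_s^2=1,
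\]
where the amplitudes $a_s$ are fixed, and the frequencies $f_s$ and signs $\xi_s\in\{\pm1\}$ are independent and uniform. Note that $\bb E\|\bs x^\circ\|^2=1$.

\begin{thm}[Random tones]\label{thm:typ}
Fix $\delta>0$ and let $N\to\infty$.

(i) Draw $M\ge(K+N^{\gamma_*})N^\delta$ rows independently and uniformly. Let $\bs x$ be any signal with $\|\bs x\|\le2$, which may depend on $\bs x^\circ$ but not on the rows. A convex program of size polynomial in $N$, which uses only $K$, $\delta$ and the samples, gives $\|\bs x-\hat{\bs x}\|\le\|\bs x-\bs x^\circ\|+o(1)$ with probability $1-o(1)$.

(ii) Suppose that $M\le N^{\gamma_*-\delta}$, or that the amplitudes are equal and $M\le KN^{-\delta}$. Then there is a random signal $\bs x$ with $\bb E\|\bs x-\bs x^\circ\|^2=o(1)$ for which every $M$-sample scheme has $\bb E\|\bs x-\hat{\bs x}\|^2\ge1-o(1)$.
\end{thm}
\begin{proof}See Sec.~\ref{sec:pftyp}.\end{proof}

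\section{Proofs}\label{sec:proofs}
We express all signals and atoms in the sensing basis, so that a measurement is simply a coordinate. In Secs.~\ref{sec:pfhf}--\ref{sec:pftyp}, $\bs\psi_f$ thus becomes the column $\bs U_f$. We start with three lemmas.

\begin{lem}[Estimating correlations]\label{lem:mom}
Let $\lambda>0$ and $0<\beta\le1/3$. From $M\gtrsim\lambda^{-2}\|\bs\kappa\|^2\log(1/\beta)$ samples of $\bs x$, drawn as in Thm.~\ref{thm:suf}, one can compute $\bs b$ such that $\|\bs b-\bs D^*\bs x\|_\infty\le\lambda\|\bs x\|$ with probability at least $1-\beta$.
\end{lem}
\begin{proof}
For $I\sim p$, the variable $Z=\overline{d_{n,I}}\,x_I/p(I)$ has mean $\ip{\bs d_n}{\bs x}$, and $\bb E|Z|^2\le\|\bs\kappa\|^2\|\bs x\|^2/\log(2n)$. Put $g_n=\lceil8\ln(4n^2/\beta)\rceil\lesssim\log(2n)\log(1/\beta)$.

If $M<g_n$, then $\|\bs d_n\|^2\le\|\bs\kappa\|^2/\log(2n)\le\lambda^2$, and we take $b_n=0$. Otherwise, average $Z$ over $g_n$ disjoint groups of $\lfloor M/g_n\rfloor$ samples. Each average has variance at most $\lambda^2\|\bs x\|^2/8$. Its real part is thus off by more than $\lambda\|\bs x\|/\sqrt2$ with probability at most $1/4$, and likewise for its imaginary part. Form $b_n$ from the medians of the two parts. By Hoeffding's inequality each median fails with probability at most $e^{-g_n/8}\le\beta/(4n^2)$. A union bound finishes the proof.
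\end{proof}

The other two lemmas concern an arbitrary $M$-sample scheme with density $\bs q$.

\begin{lem}[Invisible vectors]\label{lem:inv}
If the scheme is $(C,\epsilon)$-stable and $q(\supp\bs z)<1/3$, then $\|\bs z\|\le C\dist(\bs z,\Sigma)+\epsilon\|\bs z\|$. The same holds for an adaptive scheme, with $q_i$ the probability that it reads row $i$ when the signal is $\bs0$.
\end{lem}
\begin{proof}
For some seed, \eqref{eq:stable} holds for both $\bs0$ and $\bs z$, and the run on $\bs0$ avoids $\supp\bs z$. The two runs then coincide, and their common output must be $\bs0$.
\end{proof}

For $k>0$ and $0<\delta\le1$, call $\bs z$ \emph{$(k,\delta)$-simple} if $\|\bs z\|\le1$, $q(\supp\bs z)\le k$, and the real and imaginary parts of $z_i$ are integer multiples of $\delta\sqrt{q_i/(2M)}$ whenever $q_i>0$. Rounding toward zero enforces the last condition, preserves the first two, and moves a vector by at most $\delta$.

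Take $R$ independent seeds, with sets $\Omega_1,\dots,\Omega_R$. Almost surely these sets contain only indices with $q_i>0$. The \emph{record} of $\bs z$ is its restriction to $\bigcup_s\Omega_s$. It is \emph{short} if it has at most $12Rk$ nonzero entries and they all satisfy $|z_i|^2\le12Rq_i$.

\begin{lem}[Counting records]\label{lem:count}
The record of a fixed $(k,\delta)$-simple vector is short with probability at least $5/6$. For fixed seeds, the logarithm of the number of short records of such vectors is $O(Rk\log(2RM/\delta))$.
\end{lem}
\begin{proof}
The expected number of nonzero entries is at most $Rk$, so the first condition fails with probability at most $1/12$. The indices with $|z_i|^2>12Rq_i$ have $q$-mass at most $1/(12R)$, so the same is true of the second. A short record has at most $RM$ positions, each with at most $(2\sqrt{24RM}/\delta+1)^2\le121RM/\delta^2$ possible values. There are thus at most $(1+121R^2M^2/\delta^2)^{12Rk}$ short records.
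\end{proof}

\subsection{Proof of Thm.~\ref{thm:suf}}\label{sec:pf1}
(i) Assume $\|\bs x\|=1$ by homogeneity, and apply Lemma~\ref{lem:mom} with $\beta=1/3$. Up to a constant, the objective in \eqref{eq:lasso} equals
\[
\|\bs D\bs c-\bs x\|^2-2\re\ip{\bs c}{\bs b-\bs D^*\bs x}+\lambda\|\bs c\|_1^2 .
\]
Since $\|\hat{\bs c}\|_1^2-2\|\hat{\bs c}\|_1\ge-1$, we get $\|\hat{\bs x}-\bs x\|^2\le\|\bs D\bs c-\bs x\|^2+4\lambda$ whenever $\|\bs c\|_1\le1$. A nearest point of $\Sigma$ to $\bs x$ is the projection of $\bs x$ on a line, so it has norm at most 1. Hence some such $\bs c$ has $\|\bs D\bs c-\bs x\|\le\dist(\bs x,\Sigma)+\eta$. With $\lambda=\eta^2$ the claim follows.

(ii) Let $\bs x^\star\in\Sigma$ be nearest to $\bs x$, at distance $d$. Given $\bs b$, put $s=\|\bs b-\bs D^*\bs x\|_\infty$. For $(\bs u,\bs v)\in\Sigma\times\bb C^N$ put
\[
d'=\|\bs v-\bs u\|,\quad s'=\|\bs b-\bs D^*\bs v\|_\infty,\quad\bs h=\bs x^\star-\bs u,\quad\bs z=\bs x-\bs v .
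\]
Since $\bs h\in\Sigma-\Sigma$, we have $|\ip{\bs h}{\bs z}|\le\|\bs h\|(s+s'+\eta\|\bs z\|)$. Together with $\|\bs z-\bs h\|\le d+d'$, this gives
\[
(1-\eta)\|\bs h\|\le2(d+s+d'+s').
\]
In particular $d'+s'$ is coercive, and the decoder takes a minimizing pair $(\bs u,\bs v)$. Comparison with $(\bs x^\star,\bs x)$ gives $d'+s'\le d+s$, so $\|\bs x-\bs u\|\le(5d+4s)/(1-\eta)$.

Split the samples into $R$ batches and start from $\bs u_0=\bs0$. In round $j$, apply Lemma~\ref{lem:mom} to $\bs x-\bs u_{j-1}$ with a fresh batch, $\lambda=(1-\eta)/8$ and $\beta=1/(3R)$. Add $\bs D^*\bs u_{j-1}$ to the result, and let $\bs u_j$ be the output of the above decoder for this $\bs b$. With probability at least $2/3$, all rounds satisfy $\|\bs x-\bs u_j\|\le5d/(1-\eta)+\frac12\|\bs x-\bs u_{j-1}\|$. Take $\hat{\bs x}=\bs u_R$.\qed

\subsection{Proof of Thm.~\ref{thm:nec}-(i)}\label{sec:pf2}
Let $\cl T$ be the set of unit vectors of $\Sigma$, and define the seminorm $\|\bs x\|_\Sigma=\max_{\bs t\in\cl T}|\ip{\bs t}{\bs x}|$. Then $\dist(\bs x,\Sigma)^2=\|\bs x\|^2-\|\bs x\|_\Sigma^2$. With $\rho=\sqrt{3\epsilon}\le1$, squaring \eqref{eq:stable} gives
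\begin{equation}\label{eq:sq}
\|\bs x-\hat{\bs x}\|^2\le\|\bs x\|^2-\|\bs x\|^2_\Sigma+\rho^2\qquad\text{for }\|\bs x\|\le1.
\end{equation}
For $k\ge1/4$ we consider the convex set
\[
\cl Y_k=\Big\{\bs y:\ \|\bs y\|\le1,\ \textstyle\sum_i\sqrt{q_i}\,|y_i|\le\rho\sqrt k\Big\}.
\]
Its elements are essentially seen by only $k$ samples, so the scheme learns few bits about them. This will bound the entropy of $\cl Y_k$, and then that of $\cl T$, at each scale $k$. Chaining over the scales will produce the dictionary.

\paragraph{Step 1: a small net of $\cl Y_k$.}
We claim that $\cl Y_k$ contains an $8\rho$-net $\cl N_k$ for $\|\cdot\|_\Sigma$ with $\log|\cl N_k|\lesssim kL/\epsilon$.

Let $\bs y\in\cl Y_k$. Its entries with $|y_i|\le\rho\sqrt{q_i/k}$ have total energy at most $\rho^2$. The others satisfy $q_i\le\sqrt{kq_i}\,|y_i|/\rho$, so they have $q$-mass at most $k$. Deleting the former and rounding the latter gives a $(k,\rho)$-simple $\bs z$ with $\|\bs y-\bs z\|\le2\rho$.

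Take $R=\lceil5/\rho^2\rceil$ seeds and run the following procedure, starting from $\bs v=\bs z$. Stop as soon as $\|\bs v\|_\Sigma\le\sqrt2\rho$. Otherwise apply the scheme to $\bs v$ with the next seed, obtaining $\hat{\bs v}$. If \eqref{eq:stable} holds for this call, \emph{accept} it and replace $\bs v$ by $\bs v-\hat{\bs v}$.

By \eqref{eq:sq}, each accepted call lowers $\|\bs v\|^2$ by more than $\rho^2$, so at most $\rho^{-2}$ calls are accepted. Given the past, a call is accepted with probability at least $2/3$. The expected number of calls is therefore at most $\frac32\rho^{-2}$, and all $R$ seeds are used with probability at most $0.3$. By Lemma~\ref{lem:count}, with probability at least $1/2$ the procedure stops and the record of $\bs z$ is short. In that case we call the seeds \emph{good} for $\bs y$.

For good seeds, the sum $\bs z-\bs v$ of the accepted outputs is within $4\rho$ of $\bs y$ for $\|\cdot\|_\Sigma$. By induction over the calls, this sum is a function of the seeds, the record of $\bs z$ and the set of accepted calls.

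Now take a finite subset of $\cl Y_k$ whose points are more than $8\rho$ apart. Some choice of seeds is good for at least half of it. Two points of that half cannot share both their record and their set of accepted calls. The logarithm of the size of the subset is thus at most $1+R+O(Rk\log(2RM/\rho))\lesssim kL/\epsilon$. A maximal such subset is the required net.

\paragraph{Step 2: few representatives for $\cl T$.}
Let $\bs t\in\cl T$ and start from $\bs w=\bs0$. While there are $\bs y\in\cl N_k$ and $\zeta\in\{\pm1,\pm\im\}$ with $\re\ip{\zeta\bs y}{\bs t-\bs w}>\rho$, add $\rho\zeta\bs y$ to $\bs w$. Each update lowers $\|\bs t-\bs w\|^2$ by more than $\rho^2$. The final $\bs w$ therefore takes at most $(4|\cl N_k|+1)^{1/\rho^2}$ values, and it satisfies $|\ip{\bs y}{\bs t-\bs w}|\le\sqrt2\rho$ on $\cl N_k$.

Group the elements of $\cl T$ by their final $\bs w$, and choose one representative in each group. Let $\bs t'\in\cl T$ represent $\bs t$. Approximating $\bs y$ by a point of $\cl N_k$ gives
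\begin{equation}\label{eq:dual}
\max_{\bs y\in\cl Y_k}|\ip{\bs y}{\bs t-\bs t'}|\le16\rho+2\sqrt2\rho\le19\rho .
\end{equation}
The logarithm of the number of representatives is $O(kL/\epsilon^2)$.

For $k=1/4$, \eqref{eq:dual} also holds with $\bs t'=\bs0$. Indeed, by Lemma~\ref{lem:inv} the vector $\bs z$ of Step~1 satisfies \eqref{eq:sq} with estimate $\bs0$. Hence $\|\bs z\|_\Sigma\le\rho$ and $\|\bs y\|_\Sigma\le3\rho$.

\paragraph{Step 3: entrywise bounds.}
Put $B=(4M/\rho^2)^{1/J}$ and $k_j=B^j/4$ for $0\le j\le J$. Since $J\le L$, we have $B\ge2$. Given $\bs t\in\cl T$, let $\bs t_0=\bs0$, and for $j\ge1$ let $\bs t_j$ be its representative at scale $k_j$.

The set $\cl Y_k$ is the intersection of two closed convex neighborhoods of $\bs0$. Its support function is therefore the infimal convolution of theirs, and the infimum is attained \cite[Cor.~16.4.1]{rock}. By \eqref{eq:dual} we may write
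\[
\bs t-\bs t_j=\bs e_j+\bs g_j,\qquad\|\bs e_j\|\le19\rho,\qquad|g_{j,i}|\le\tau_{j,i},
\]
where $\tau_{j,i}\coloneqq19\sqrt{q_i/k_j}$ for $j<J$. Since $k_J=M/\rho^2$, the set $\cl Y_{k_J}$ is the whole unit ball, and we may take $\tau_{J,i}\coloneqq0$. With $E_i=\max_j|e_{j,i}|$ we obtain
\begin{equation}\label{eq:entry}
|t_i-t_{j,i}|\le\tau_{j,i}+E_i,\qquad\|\bs E\|\le19\rho\sqrt{J+1}.
\end{equation}

\paragraph{Step 4: chaining with clipped links.}
Let $\bs w_0=\bs0$. Obtain $\bs w_j$ from $\bs w_{j-1}$ by adding $\bs t_j-\bs w_{j-1}$, with the real and imaginary parts of its $i$th entry clipped to $[-\tau_{j-1,i},\tau_{j-1,i}]$. We claim that both parts of $t_i-w_{j,i}$ are at most $\tau_{j,i}+E_i$ in absolute value.

For $j=0$, and whenever no clipping occurs, this is \eqref{eq:entry}. Otherwise, fix the part, drop the index $i$, and assume by symmetry that $w_j=w_{j-1}+\tau_{j-1}<t_j$. The induction hypothesis gives $t\le w_{j-1}+\tau_{j-1}+E=w_j+E$. Also, \eqref{eq:entry} gives $t\ge t_j-\tau_j-E\ge w_j-\tau_j-E$. This proves the claim. Taking $j=J$,
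\[
\|\bs t-\bs w_J\|\le\sqrt2\,\|\bs E\|\le38\rho\sqrt J\le66\sqrt{J\epsilon}.
\]

Let $\bs D$ list the distinct vectors $J(\bs w_j-\bs w_{j-1})$, as $\bs t$ ranges over $\cl T$, in order of increasing $j$. Each $\bs w_J$ is an average of $J$ atoms, so $\bs D$ $\eta$-spans $\Sigma$. An atom of level $j$ is determined by $\bs t_1,\dots,\bs t_j$. Since the $k_j$ grow geometrically, its position $n$ satisfies $\log(2n)\lesssim k_jL/\epsilon^2$. Its $i$th entry has squared modulus $O(J^2q_i/k_{j-1})$. Hence $\kappa_i(\bs D)^2\lesssim\epsilon^{-2}J^2LB\,q_i$, and $B\lesssim(M/\epsilon)^{1/J}$.\qed

\subsection{Proof of Thm.~\ref{thm:nec}-(ii)}\label{sec:pf2b}
Put $\alpha_j=A^{-j}$, $B=(4MA^{2J+2})^{1/J}\lesssim C^4M^{1/J}$ and $k_j=B^j/4$. For $\bs t\in\cl T$, let $F_j(\bs t)$ keep the entries with $|t_i|^2\le q_i/k_j$ and set the others to zero. The support of $\bs t-F_j(\bs t)$ has $q$-mass at most $k_j$.

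Lemma~\ref{lem:inv} gives $\|\bs t-F_0(\bs t)\|\le2C\|F_0(\bs t)\|$, so $\|F_0(\bs t)\|\ge1/(3C)>\alpha_1$. On the other hand, $\|F_J(\bs t)\|\le\sqrt{M/k_J}=\alpha_{J+1}$. Thus $\cl T$ is covered by the sets
\[
\cl T_j=\{\bs t\in\cl T:\ \|F_{j-1}(\bs t)\|>\alpha_j,\ \|F_j(\bs t)\|\le\alpha_{j+1}\},\qquad1\le j\le J.
\]

For $\bs t\in\cl T_j$, round $\bs t-F_j(\bs t)$ to a $(k_j,\alpha_{J+1})$-simple vector $\bs z$. Then $\|\bs t-\bs z\|\le2\alpha_{j+1}$. Apply the scheme once to $\bs z$. With probability at least $1/2$, the record is short and
\[
\|\bs t-\hat{\bs z}\|\le2\alpha_{j+1}+2C\alpha_{j+1}+\epsilon\le5C\alpha_{j+1}=\alpha_j/4 .
\]
As in Step~1 above, $\cl T_j$ therefore contains a Euclidean $(\alpha_j/2)$-net whose size has logarithm $O(k_j\log(MA^J))$.

To each net point $\bs t'$ we attach the atom $\bs d=\frac{\alpha_j}2\bs u$, where $\bs u=F_{j-1}(\bs t')/\|F_{j-1}(\bs t')\|$. Then $|d_i|^2\le q_i/k_{j-1}$ and $\ip{\bs u}{\bs t'}>\alpha_j$. If $\|\bs t-\bs t'\|\le\alpha_j/2$, then $\re\ip{\bs u}{\bs t}\ge\alpha_j/2$, and so $\|\bs t-\bs d\|^2\le1-\alpha_j^2/4\le\eta^2$. Listing the atoms by increasing $j$ gives $\kappa_i(\bs D)^2\lesssim B\log(MA^J)\,q_i$.\qed

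\subsection{Proof of Prop.~\ref{prop:hf}}\label{sec:pfhf}
(i) We use the classical factorization
\begin{equation}\label{eq:prod}
\frac1N\sum_{m=0}^{N-1}(-1)^{\sum_ju_jm_j}e^{2\pi\im\theta m}=\prod_{j=0}^{r-1}\frac{1+(-1)^{u_j}e^{2\pi\im2^j\theta}}2
=\pm e^{\pi\im\theta(N-1)}(-\im)^{\sum_ju_j}\sqrt{W_r(u|\theta)}.
\end{equation}
The Fourier case follows at once. For the cosine case, multiply by $\nu_fe^{\pi\im\theta_f}$, use $e^{\pi\im\theta_fN}=\im^f$, and take the real part.

(ii) Given $u$, we build $\theta\in\frac1N\bb Z$ backwards, starting from $2^r\theta\equiv0$. Once $2^{j+1}\theta$ is fixed modulo 1, the two choices of $2^j\theta$ exchange $\sin^2(\pi2^j\theta)$ and $\cos^2(\pi2^j\theta)$. Choose the one that makes $u_j$ more likely. The probability of $u_j$ is then
\[
\tfrac12\big(1+|\cos(\pi2^{j+1}\theta)|\big)\eqqcolon\cos^2\varphi_j,\qquad\varphi_j\in[0,\pi/4].
\]
Thus $\varphi_{r-1}=0$, and $\varphi_j$ equals $\varphi_{j+1}/2$ if $u_{j+1}=0$ and $\pi/4-\varphi_{j+1}/2$ if $u_{j+1}=1$. The resulting value $W_r(u|\theta)=\prod_j\cos^2\varphi_j$ does not depend on $u_0$. Its sum over the $u$ of even weight is therefore $(T^{r-1}1)(0)$, where
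\[
(TG)(\varphi)=\cos^2(\tfrac\varphi2)\,G(\tfrac\varphi2)+\cos^2(\tfrac\pi4-\tfrac\varphi2)\,G(\tfrac\pi4-\tfrac\varphi2).
\]
Take $G=1+\frac15\sin2\varphi$ and put $w=\cos\varphi+\sin\varphi\in[1,\sqrt2]$. Then $G=1+\frac15(w^2-1)$ and $TG=1+\frac35w+\frac1{10}(w^2-1)$, so
\[
TG-\tfrac85G=(w-1)\big(\tfrac35-\tfrac{11}{50}(w+1)\big)\ge0 .
\]
Since $T$ is positive and $1\le G\le6/5$, we get $(T^{r-1}1)(0)\ge\frac56(8/5)^{r-1}\ge\frac12(8/5)^r$. This settles the Fourier case.

For the cosine case, use $W_r(\cdot|\theta)=W_r(\cdot|-\theta)$ to assume $\theta\in[0,1/2]$. We have $\theta\ne1/2$, because $W_r(\cdot|1/2)$ is concentrated on a word of weight one. So $\theta=\theta_f$ for an even $f<N$, and part (i) applies.

(iii) We have $W_{\ell+\ell'}(\cdot|\theta)=W_\ell(\cdot|\theta)\otimes W_{\ell'}(\cdot|2^\ell\theta)$. Taking a product law $Q$ shows that $\gamma_\ell$ is subadditive, so $\gamma$ exists.

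Put $g(\theta)=H(\sin^2\pi\theta)$. The identity $\int_0^\pi\sin^2x\ln\sin x\,dx=\frac\pi4(1-2\ln2)$ gives
\begin{equation}\label{eq:int}
\textstyle\int_0^1g=2-\log e=1-\gamma_* .
\end{equation}
By \eqref{eq:prod} and Parseval's identity, a uniform $\theta$ gives a uniform output. Its mutual information is $\ell-\ell\int g$, so $\gamma_\ell\ge\ell\gamma_*$.

For the upper bound, let the bits of $Q$ be independent and equal to 1 with probability $1/3$. The numbers $s_j=\sin^2(\pi2^j\theta)$ satisfy $s_{j+1}=4s_j(1-s_j)$. The standard inequality $H(s)\ge4s(1-s)$ then gives
\[
\KL(W_\ell(\cdot|\theta)\|Q)=\sum_{j<\ell}\big(\log\tfrac32+s_j-H(s_j)\big)\le\sum_{j<\ell}\big(\log\tfrac32+s_j-s_{j+1}\big)\le\ell\log\tfrac32+1 .
\]
Hence $\gamma\le\log(3/2)$.\qed

\subsection{Proof of Thm.~\ref{thm:cap}}\label{sec:pfcap}
By Prop.~\ref{prop:hf}, $|U_{u,f}|^2\le2W_r(u|\theta_f)$ for both bases.

\paragraph{Upper bound:}
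Fix $\delta>0$ and then $\ell$ with $(\gamma_\ell+2)/\ell\le\gamma+\delta$. Let $Q_\ell$ attain $\gamma_\ell$. It has full support, since every word is possible for some $\theta$. Cut $u$ into $\lfloor r/\ell\rfloor$ blocks of length $\ell$ and a remainder. Let $Q$ be the product of copies of $Q_\ell$ on the blocks and of the uniform law on the remainder.

Fix $\theta$ and draw $u$ from $W_r(\cdot|\theta)$. Then $\log(W_r(u|\theta)/Q(u))\le\ell+\sum_b(X_b)_+$, where the $X_b$ are the log-likelihood ratios of the blocks. They are independent, and bounded above by a constant depending only on $\ell$. Moreover $\bb EX_b\le\gamma_\ell$ and $\bb P(X_b<-s)\le2^{-s}$, so $\bb E(X_b)_+\le\gamma_\ell+2$. By Hoeffding's inequality there is a $c>0$ such that, for large $N$ and all $\theta$,
\[
W_r\big(\{u:\ W_r(u|\theta)>N^{\gamma+2\delta}Q(u)\}\,\big|\,\theta\big)\le N^{-c}.
\]
Let $\eta=\epsilon/3$. For large $N$ we have $2N^{-c}\le\eta^2/K$, so $\kappa_u^2=2N^{\gamma+2\delta}Q(u)$ is feasible for $\Lambda_{\eta/\sqrt K}$. By Remark~\ref{rem:sparse} and Thm.~\ref{thm:suf}-(i), $O(\epsilon^{-4}KrN^{\gamma+2\delta})$ samples suffice.

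\paragraph{Lower bound:}
Fix $\ell$. Let $\vartheta$ have a finitely supported law attaining $\gamma_\ell$, and let $Q$ be its output law. For $v\in\{0,1\}^\ell$ define
\[
\chi(\vartheta,v)=\log\Big(1+\frac{W_\ell(v|\vartheta)}{Q(v)+2^{-\ell}}\Big)\in[0,\ell+1].
\]
For each fixed $v$ we have $\bb E_\vartheta2^{\chi(\vartheta,v)}\le2$. If instead $v$ is drawn from $W_\ell(\cdot|\vartheta)$, Jensen's inequality gives $\bb E\chi\ge\gamma_\ell-\bb E\log(1+2^{-\ell}/Q(v))\ge\gamma_\ell-1$.

Put $\ell'=\ell+\lceil\log(\pi(\ell+1))\rceil$ and $n=\lfloor r/\ell'\rfloor$. Take independent copies $\vartheta_0,\dots,\vartheta_{n-1}$ of $\vartheta$ in $[0,1)$. Form $\theta\in\frac1N\bb Z$ by concatenating their first $\ell'$ binary digits. In the cosine case, add $1/(2N)$ to it. In both cases $\theta\equiv\pm\theta_f$ for some $f$.

Draw $u$ from $W_r(\cdot|\theta)$ and let $u^{(b)}=(u_{b\ell'},\dots,u_{b\ell'+\ell-1})$. Given the $\vartheta_b$, these words are independent, with laws $W_\ell(\cdot|2^{b\ell'}\theta)$. Modulo 1, $2^{b\ell'}\theta$ is within $2^{-\ell'}$ of $\vartheta_b$. Since $\sin^2(\pi\,\cdot)$ is $\pi$-Lipschitz, the law of $u^{(b)}$ is within $\pi2^{\ell-\ell'}\le1/(\ell+1)$ of $W_\ell(\cdot|\vartheta_b)$ in total variation. This changes the mean of $\chi$ by at most 1. Consider the random set
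\[
\cl B=\Big\{u\in\{0,1\}^r:\ \textstyle\sum_b\chi(\vartheta_b,u^{(b)})\ge n(\gamma_\ell-3)\Big\}.
\]
Chebyshev's inequality, applied first over $u$ and then over the $\vartheta_b$, shows that $\bb E\,W_r(\cl B^c|\theta)\to0$ as $r\to\infty$. For each fixed $u$, Markov's inequality gives $\bb P(u\in\cl B)\le2^{-n(\gamma_\ell-4)}$.

Suppose that a stable scheme has $M\le\frac182^{n(\gamma_\ell-4)}$. Then $\bb E\,q(\cl B)\le1/8$, so some realization has $q(\cl B)\le1/4$ and $W_r(\cl B^c|\theta)=o(1)$. Let $\bs z$ equal $\bs U_f$ on $\cl B$ and zero elsewhere. Then $\dist(\bs z,\Sigma_K)=o(1)$ and $\|\bs z\|=1-o(1)$. For large $r$ this contradicts Lemma~\ref{lem:inv}, which also covers adaptive schemes. The exponent is therefore at least $(\gamma_\ell-4)/\ell'$, which tends to $\gamma$ as $\ell\to\infty$.\qed

\subsection{Proof of Thm.~\ref{thm:typ}}\label{sec:pftyp}
\begin{lem}\label{lem:aep}
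Let $f$ be uniform, draw $u$ from $W_r(\cdot|\theta_f)$, and put $w=W_r(u|\theta_f)$. For each $\delta>0$ there is a $c>0$ with $\bb P(w>N^{\gamma_*-1+\delta})\le N^{-c}$ for large $N$. Moreover, $\bb P(w<N^{\gamma_*-1-\delta})\to0$.
\end{lem}
\begin{proof}
Given $f$, the variable $-\log w$ is a sum of $r$ independent nonnegative terms with uniformly bounded second moments. Its conditional mean is $S=\sum_{j<r}g(2^j\theta_f)$. It exceeds $S+\delta r/2$ with probability $O_\delta(1/r)$, by Chebyshev's inequality. It falls below $S-\delta r/2$ with probability exponentially small in $r$, by the Chernoff bound and $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

The function $g$ is 1-periodic and Lipschitz. Changing one binary digit of $f$ therefore changes $S$ by $O(1)$. For $j\ge1$, the point $2^j\theta_f$ is uniform modulo 1 on a grid of mesh at most $2^{j-r}$, so \eqref{eq:int} gives $\bb ES=r(1-\gamma_*)+O(1)$. McDiarmid's inequality completes the proof.
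\end{proof}

\paragraph{Proof of (i):}
Put $w_0=N^{\gamma_*-1+\delta/4}$, $\zeta=r^{-2}$ and $\tau_b=2^{-b}r^4\sqrt{K/N+w_0}$ for $0\le b\le r$. Let $\bs x^b$ be $\bs x$ with its entries of modulus above $\tau_b$ set to zero. Its samples are known from those of $\bs x$.

For a uniform row $I$, the variable $N\overline{U_{I,f}}\,x^b_I$ has mean $(\bs U^*\bs x^b)_f$ and second moment at most $N\tau_b^2$. Medians of means with $O(r)$ groups, as in Lemma~\ref{lem:mom}, therefore give vectors $\bs z_b$ such that, with probability $1-o(1)$,
\[
\|\bs z_b-\bs U^*\bs x^b\|_\infty=O\big(\tau_b\sqrt{Nr/M}\big)\le2^{-b}\zeta\qquad\text{for all }b .
\]
The decoder returns the $\bs v$ of least norm for which there exist $\bs s_0,\dots,\bs s_r$ with
\begin{equation}\label{eq:prog}
\|\bs s_b\|\le2,\qquad\|\bs s_b\|_1\le4/\tau_b,\qquad\|\bs U^*(\bs v-\bs s_b)-\bs z_b\|_\infty\le2^{-b}\zeta .
\end{equation}
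The signal $\bs x$ is feasible, with $\bs s_b=\bs x-\bs x^b$. By convexity, the error $\bs\Delta=\bs x-\hat{\bs x}$ satisfies $\|\bs\Delta\|^2\le\re\ip{\bs x}{\bs\Delta}$.

We now decompose $\bs x^\circ$. Let $\cl S_b$ be the set of $s$ for which the binary expansion of $a_s$ contains $2^{-b}$, so $|\cl S_b|\le\min(K,4^b)$. Put $\bs h_b=2^{-b}\sum_{s\in\cl S_b}\xi_s\bs e_{f_s}$, where the $\bs e_f$ are the canonical vectors. Then $\|\bs h_b\|_1\le2^b$ and $\bb E\|\bs x^\circ-\sum_b\bs U\bs h_b\|^2\le K/N^2$.

Let $\bs V$ keep the entries of $\bs U$ with $W_r(u|\theta_f)\le w_0$. By Lemma~\ref{lem:aep}, $\bb E\|(\bs U-\bs V)\bs h_b\|^2\le2N^{-c}$. Each entry of $2^b\bs V\bs h_b$ is a sum of at most $K$ independent centered terms, bounded by $\sqrt{2w_0}$. Each term has variance at most $1/N$, since the rows of $\bs U$ are unit vectors. By the inequalities of Markov and Bernstein, with probability $1-o(1)$,
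\[
\|(\bs U-\bs V)\bs h_b\|\le\zeta,\qquad\|\bs V\bs h_b\|_\infty\le\zeta\tau_b\qquad\text{for all }b .
\]
Let $\bs\sigma_b$ be the difference between the vectors $\bs s_b$ that certify \eqref{eq:prog} for $\bs x$ and for $\hat{\bs x}$. Then
\[
|\ip{\bs U\bs h_b}{\bs\Delta}|\le|\ip{\bs h_b}{\bs U^*(\bs\Delta-\bs\sigma_b)}|+|\ip{\bs V\bs h_b}{\bs\sigma_b}|+|\ip{(\bs U-\bs V)\bs h_b}{\bs\sigma_b}|\le2\zeta+8\zeta+4\zeta .
\]
Hence $\|\bs\Delta\|^2\le\|\bs x-\sum_b\bs U\bs h_b\|\,\|\bs\Delta\|+14(r+1)\zeta$. This gives $\|\bs\Delta\|\le\|\bs x-\bs x^\circ\|+o(1)$ with probability $1-o(1)$.

\paragraph{Proof of (ii):}
Suppose first that $M\le N^{\gamma_*-\delta}$. Let $\bs Z_f$ keep the entries of $\bs U_f$ with $|U_{u,f}|^2\ge N^{\gamma_*-1-\delta/2}$, and put $\bs x=\sum_sa_s\xi_s\bs Z_{f_s}$. Every nonzero entry satisfies $W_r\le|U_{u,f}|^2\le2W_r$, so Lemma~\ref{lem:aep} gives $\bb E\|\bs x-\bs x^\circ\|^2=o(1)$.

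Each row belongs to $\supp\bs Z_f$ for at most $N^{1-\gamma_*+\delta/2}$ values of $f$. Thus $\Omega$ meets $\supp\bs Z_{f_s}$ with probability at most $N^{-\delta/2}$. Given the seed, the frequencies and the data, the signs of the tones that $\Omega$ misses remain independent and uniform. Therefore
\[
\bb E\|\bs x-\hat{\bs x}\|^2\ge\textstyle\sum_sa_s^2\big(\bb E\|\bs Z_{f_s}\|^2-N^{-\delta/2}\big)=1-o(1).
\]

Suppose now that $a_s=K^{-1/2}$ and $M\le KN^{-\delta}$. Let $\bs x$ be $\bs x^\circ$ with the real and imaginary parts of its entries rounded to multiples of $1/N$. Condition on the seed and the frequencies. The data have entropy $O(Mr)$. By independence and Pinsker's inequality, the posterior means $\bar\xi_s$ of the signs satisfy $\sum_s\bb E\bar\xi_s^2\lesssim Mr$. The posterior mean of $\bs x^\circ$ has squared norm at most $(\nu/K)\sum_s\bar\xi_s^2$, where $\nu$ is the largest multiplicity among the $f_s$. Since $K\le N$, we have $\bb E\nu\lesssim r$. Every estimator thus has $\bb E\|\bs x^\circ-\hat{\bs x}\|^2\ge1-O(Mr^2/K)=1-o(1)$. As $\|\bs x-\bs x^\circ\|^2\le2/N$, the claim follows.\qed

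\section{Discussion}\label{sec:disc}
We have shown that stable recovery from a subsampled orthonormal basis always comes from a dictionary with small local coherence. For the Hadamard-Haar system, the nonzero entries of each column have equal size, and clipping them gains nothing. For the Hadamard-Fourier system, the largest entries carry almost no energy. In information-theoretic terms, $\log\|\bs\mu^{\rm loc}\|^2$ is the worst-case regret of the channel $|U_{u,f}|^2$ \cite{sht}, whereas the sampling exponent is set by its capacity.

These results have limits. The quantity $\Gamma_\eta$ is variational, and the dictionary of Thm.~\ref{thm:nec} may be exponentially large. Cor.~\ref{cor:univ} is therefore a statement about measurements and not about running time. Its first part degrades the accuracy from $\epsilon$ to $O(\sqrt{\epsilon L})$. Its second part loses a factor $M^{1/J}$, enlarges the constant $C$ and leaves a residual $2^{-R}$. All our guarantees are non-uniform, and our lower bounds use stability. They do not apply to noiseless recovery of exactly sparse signals.

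For the Hadamard-Fourier system, we do not know a closed form for $\gamma$, nor the worst-case exponent when $K$ is a fixed power of $N$. The same capacity question can be asked for the other recursive pairs of bases mentioned in \cite{mbj}.

\end{document}
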